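# Skip-FTRL: Near-Optimal Adaptive Neyman Allocation for Every Moment Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive Neyman allocation when the potential outcomes have a bounded $\alpha$-th moment for an unknown $\alpha\in(2,\infty]$. Earlier design-based guarantees treat $\alpha=4$ or bounded outcomes. We determine the minimax Neyman regret for every $\alpha$ up to logarithmic factors, allowing regression adjustment on $d$ covariates. For $T$ units with adversarially fixed outcomes, it is $\tilde\Theta((d+1)^{1-2/\alpha}T^{2/\alpha})$. For independent random outcomes it falls to $\tilde\Theta(T^{4/\alpha-1}+d+1)$. One design, `Skip-FTRL`, attains both rates without knowing $\alpha$, the scale of the outcomes, or the type of environment. Without covariates, the adversarial rate is $\Theta(\min\{\alpha,\log T\}\,T^{2/\alpha})$, with matching logarithmic factors. These rates hold when the optimal treatment probability stays away from $0$ and $1$. Without this condition, the rate without covariates becomes $\tilde\Theta(T^{2\alpha/(3\alpha-2)})$.

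## 1 Introduction

The variance of a randomized experiment depends on the probability of treatment. The best choice, due to Neyman (1934), depends on outcomes that have not been observed yet. An adaptive design learns it during the experiment. Its *Neyman regret* (Dai et al., 2023) is $T^2$ times its excess variance over the best non-adaptive design.

Outcomes such as revenue and insurance claims often have heavy tails of unknown order. The existing design-based theory covers two cases. With four moments the regret is of order $\sqrt T$ (Dai et al., 2023; F. Chen et al., 2025). With bounded outcomes, no covariates and further lower bounds on the outcomes, it is nearly logarithmic (Noarov et al., 2025). These results give no guarantee below four moments, and nothing better than $\sqrt T$ for any larger finite order.

The source of the outcomes also matters. The *adversarial*, or design-based, model treats them as arbitrary fixed numbers, and the *stochastic* model treats them as random. A *Best-of-Both-Worlds* (BoBW) design is near-optimal in both without being told which one applies. This leads to our question:

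> ***What is the optimal Neyman regret at each moment order, and does one design attain it in both worlds?***

There are three obstacles. *i)* One outlier can dominate an estimated variance, and the right cutoff for outliers depends on the unknown tail. *ii)* The fast stochastic rate requires the bias from discarding outliers to enter only through its square. *iii)* Regression predictions can be far larger than every outcome, so the residuals can have heavier tails than the data.

**Our contribution.** We answer the question up to logarithmic factors (Table 1).

- We give the design `Skip-FTRL` and bound its regret for every $\alpha>2$ in both worlds (Theorem 3). To our knowledge, these are the first design-based rates for $\alpha<4$, the first below $\sqrt T$ for $4<\alpha<\infty$, and the first logarithmic ones with regression adjustment.
- We prove matching lower bounds, which hold even for designs that know the tail (Theorem 4).
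- We determine the cost of not knowing how far the optimal probability is from $0$ and $1$, and the cost of having no such margin (Theorems 12 and 13).

**Table 1: Overview of Neyman regret bounds.** Here $\bar d=\max\{d,1\}$. The scale and the non-degeneracy constants are fixed.

| Design | Moments | Covariates | Env. | Regret |
|---|---|---|---|---|
| Clip-OGD (Dai et al., 2023) | $\alpha=4$ | none | Adv. | $T^{1/2+o(1)}$ |
| Noarov et al. (2025) | bounded | none | Adv. | $\tilde O(\log T)$ |
| Sigmoid-FTRL (F. Chen et al., 2025) | $\alpha=4$ | well conditioned, norm $\le R$ | Adv. | $O(R\sqrt T)$ |
| ClipSMT (Neopane et al., 2025) | bounded | none | i.i.d. | $\tilde O(\log T)$ |
| **Skip-FTRL and lower bound** | any $\alpha>2$ | none | Adv. | $\Theta(\min\{\alpha,\log T\}T^{2/\alpha})$ |
| | any $\alpha>2$ | Assumption 2 | Adv. | $\tilde\Theta(\bar d^{1-2/\alpha}T^{2/\alpha})$ |
| | any $\alpha>2$ | Assumption 2 | Stoc. | $\tilde\Theta(T^{4/\alpha-1}+\bar d)$ |

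## 2 Related Work

**Design-Based Neyman Allocation.** Dai et al. (2023) cast the problem as online convex optimization. Noarov et al. (2025) used strong convexity and slowly relaxed clipping of the probabilities. They assume lower bounds on every unit and every prefix, which our adversarial bounds do not need. The closest work is F. Chen et al. (2025), who added regression adjustment and proved a lower bound at $\alpha=4$. We use their split of the regret into a prediction part and a probability part, and like them we reparametrize the probability by a sigmoid. Their covariate condition forces $R=\Omega(\sqrt d)$. So at $\alpha=4$ our bound loses at most logarithmic factors to theirs, and is smaller when $R$ is much larger than $\sqrt d$.

**Stochastic Allocation and Variance Reduction.** Adaptive designs for i.i.d. units are studied by Hahn et al. (2011), Zhao (2023), Neopane et al. (2025), and Li and Simchi-Levi (2026). Borsos et al. (2018) obtain $\tilde O(T^{2/3})$ regret for a related importance-sampling problem with bounded losses.

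**Heavy-Tailed Online Learning.** Huang et al. (2022) skip large losses in heavy-tailed bandits. Y. Chen et al. (2025) raise the threshold multiplicatively after each skip and use this to count the skips. Our Theorem 11 uses that counting argument. Thresholds based on the running maximum appear in Cutkosky (2019). Shibukawa and Ito (2026) give BoBW results for heavy-tailed experts. We also use the forecaster of Vovk (2001) and Azoury and Warmuth (2001), quadratic surrogates (Hazan et al., 2007), and optimistic hints (Rakhlin and Sridharan, 2013).

## 3 Preliminaries: Adaptive Neyman Allocation

**Notations.** The symbols $O$, $\Omega$ and $C$ refer to universal constants, and a tilde hides logarithmic factors. We take $T\ge8$, and set $s_0=1$ and $s_1=-1$.

Unit $t\in\{1,\dots,T\}$ has a fixed covariate $x_t\in\mathbb R^d$ and potential outcomes $y_t=(y_t(0),y_t(1))$. The case $d=0$ means no covariates. In round $t$, the design sees $x_t$ and chooses predictions $m_t\in\mathbb R^2$ and log-odds $u_t\in\mathbb R$. It draws $Z_t\sim\mathrm{Ber}(p_t)$ with $p_t=1/(1+e^{-u_t})$, and observes only $Y_t=y_t(Z_t)$.

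Write $\pi_t(1)=p_t$, $\pi_t(0)=1-p_t$ and $I_t(i)=\mathbb 1[Z_t=i]/\pi_t(i)$. The augmented inverse-propensity estimator is
$$\hat\tau=\frac1T\sum_t\Big[m_t(1)-m_t(0)+I_t(1)\big(Y_t-m_t(1)\big)-I_t(0)\big(Y_t-m_t(0)\big)\Big].$$
It is unbiased for $\tau=\frac1T\sum_t(y_t(1)-y_t(0))$. Its error is a sum of martingale differences, which gives $T^2\,\mathbb E(\hat\tau-\tau)^2=\mathbb E\sum_t\ell(u_t,y_t-m_t)$, where
$$\ell(u,r)=\big(e^{u/2}r(0)+e^{-u/2}r(1)\big)^2=\sum_ie^{s_iu}r(i)^2+2r(0)r(1).$$

Fix an *overlap level* $\gamma\in(0,1/4]$, and put $U=\log\frac{1-\gamma}{\gamma}$ and $\Lambda=2+2U$. The Neyman regret is
$$\mathcal R_T=\sup_{|u|\le U,\ \beta\in\mathbb R^{d\times2}}\ \mathbb E\sum_t\Big[\ell(u_t,y_t-m_t)-\ell(u,y_t-\beta^\top x_t)\Big].$$
We write $\mathcal R^\infty_T$ for the same quantity with $u$ ranging over $\mathbb R$.

For every $u$, an optimal $\beta$ is the least-squares fit of $\mathbb Ey_t$ on $x_t$. The optimal $e^u$ is then the ratio of the two root-mean-square residuals. Earlier design-based work bounds these residuals above and below, which makes $\mathcal R_T=\mathcal R_T^\infty$ for a small enough constant $\gamma$.

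**Assumption 1 (Moments).** For unknown $\alpha\in(2,\infty]$ and $\sigma>0$, one of the following holds for both arms $i$.

- *Adversarial environment.* The outcomes are fixed, and $\frac1T\sum_t|y_t(i)|^\alpha\le\sigma^\alpha$.
- *Stochastic environment.* The vectors $y_t$ are independent, with $\mathbb E|y_t(i)|^\alpha\le\sigma^\alpha$ and $\mathrm{Var}(y_t(i))\ge v$ for an unknown $v>0$.

For $\alpha=\infty$, the moment condition means $|y_t(i)|\le\sigma$. Stochastic outcomes need not be identically distributed, and their means need not be linear in $x_t$.

**Assumption 2 (Covariates).** $\sum_{t\le T}x_tx_t^\top\succeq\mathrm{Id}$ and $\max_t\|x_t\|\le T$.

This only keeps the final Gram matrix polynomially conditioned. The Gram matrices of prefixes may be singular.

## 4 The BoBW Design `Skip-FTRL`

**Algorithm 1: `Skip-FTRL`.** Given $T$ and $\gamma$, set $M_1=A_0=W_0=N_0=0$ and $Q_0\equiv0$. For $t=1,\dots,T$:

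1. **Predict.** With $V_t=\mathrm{Id}/T+\sum_{k\le t}x_kx_k^\top$, set $m_t(i)=x_t^\top V_t^{-1}\sum_{k<t}x_kI_k(i)Y_k$.
2. **Choose a hint.** If $W_{t-1}+20\gamma^{-2}M_t^2\le N_{t-1}$, the round is *clipped*, and $\theta_t(i)$ is the projection of $m_t(i)$ onto $[-M_t,M_t]$. Otherwise the round is *plain*, and $\theta_t(i)=0$. Put
$$o_t(i)=(m_t(i)-\theta_t(i))^2,\qquad H_t(u)=\sum_ie^{s_iu}o_t(i).$$
3. **Assign.** Choose $u_t\in\arg\min_{|u|\le U}\{Q_{t-1}(u)+H_t(u)\}$, draw $Z_t$ and observe $Y_t$. Put
$$r_t=Y_t-m_t(Z_t),\quad \omega_t=\frac{e^{s_{Z_t}u_t}}{\pi_t(Z_t)},\quad z_t=\omega_tr_t^2,\quad A_t=A_{t-1}+z_t.$$
4. **Keep or skip.** If $|Y_t|\le M_t$, set $g_t=s_{Z_t}\omega_t(r_t^2-o_t(Z_t))$ and $M_{t+1}=M_t$. Otherwise *skip*: set $g_t=0$ and $M_{t+1}=2|Y_t|$.
5. **Update.** Set $Q_t(u)=Q_{t-1}(u)+(H_t'(u_t)+g_t)(u-u_t)+\frac{z_t}{2\Lambda}(u-u_t)^2$.
6. **Record.** Let $\mathrm{Stab}_t=\min\{|g_t|,g_t^2/A_t\}$, read as $|g_t|$ if $A_t=0$. Add it to $W$ in a clipped round and to $N$ in a plain round, obtaining $W_t$ and $N_t$.

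Each round needs one least-squares update and one scalar convex minimization.

### 4.1 Reserving Curvature

The loss $\ell(\cdot,r)$ has curvature proportional to the squared residuals. The surrogate in Step 5 uses only half of our lower bound on that curvature. The other half absorbs the bias caused by skipping. In a stochastic environment, a bias $b$ then costs order $b^2$.

### 4.2 Self-Raising Skipping Threshold

Each skipped outcome is more than twice as large in magnitude as the previous one. So the squared skipped outcomes sum to at most $4/3$ of the largest, and only logarithmically many are of non-negligible size. The adversarial analysis uses the first fact, and the stochastic analysis uses the second.

### 4.3 Balancing Two Hints

The prediction $m_t$ is known before $u_t$ is chosen, so the design can anticipate a large residual caused by a large prediction. The hint $o_t$ is the squared residual that would occur if the outcome were $\theta_t$. Our adversarial bound needs the clipped guess, and our stochastic bound needs the plain one. Step 2 keeps their accumulated costs $W$ and $N$ nearly equal, so a bound on either one controls the total.

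## 5 Main Results

Let $h_t=x_t^\top V_t^{-1}x_t$ and $y_{\max}=\max_{t,i}|y_t(i)|$. In stochastic environments, $\lesssim$ hides a factor $C(\sigma^2/(\gamma v))^C$. For $2<\alpha\le4$, put
$$\kappa=2-4/\alpha\in(0,1],\qquad \Phi_T=T^{1-\kappa}(\log T)^\kappa\ge\log T .$$

**Theorem 3 (Main Guarantee).** Suppose Assumption 2 holds. For every fixed outcome sequence, `Skip-FTRL` satisfies
$$\mathcal R_T=O\Big(\gamma^{-2}\Big[\sum_th_t\|y_t\|^2+\Lambda\log(T/\gamma)\,y_{\max}^2\Big]\Big).\tag{1}$$
Under Assumption 1, it has the following guarantees.

**(a)** In adversarial environments,
$$\mathcal R_T=O\Big(\gamma^{-2}\sigma^2T^{2/\alpha}\big[(d\log T)^{1-2/\alpha}+\Lambda\log(T/\gamma)\big]\Big).$$

**(b)** In adversarial environments with $d=0$,
$$\mathcal R_T=O\big(\gamma^{-2}\Lambda^2\sigma^2\min\{\alpha,\log T\}\,T^{2/\alpha}\big).$$

**(c)** In stochastic environments with $\alpha\le4$,
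$$\mathcal R_T\lesssim\sigma^2\big(T^{4/\alpha-1}(\log T)^{2-4/\alpha}+d\log T\big).$$
In particular, $\mathcal R_T\lesssim\sigma^2\bar d\log T$ for every $\alpha\ge4$.

**Theorem 4 (Lower Bounds).** Let $d\le T/4$ and $\alpha\in(2,\infty]$. For every design, even one that knows $\alpha$ and $\sigma$, the following instances exist under Assumptions 1 and 2.

**(a)** An adversarial instance, whose least-squares residuals have mean square $\Omega(\sigma^2)$ in both arms, with
$$\mathcal R_T=\Omega\big(\sigma^2\min\{\alpha,\log(T/\bar d)\}\,\bar d^{1-2/\alpha}T^{2/\alpha}\big).$$

**(b)** A stochastic instance with $v=\sigma^2/9$ and
$$\mathcal R_T=\Omega\big(\sigma^2[T^{4/\alpha-1}+\bar d\log(T/\bar d)]\big).$$

For example, with three moments the optimal exponents of $T$ are $2/3$ in the adversarial world and $1/3$ in the stochastic one. Sections 5.1–5.4 give the steps toward Theorem 3. All proofs are in the appendices.

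### 5.1 Regret Decomposition

Fix $|u|\le U$ and let $\beta$ be the least-squares fit. Write $\delta_t=u_t-u$, $w_t(i)=e^{s_iu_t}$ and $a_t(i)=(y_t(i)-m_t(i))^2$. Define
$$\mathrm{Pred}=\mathbb E\sum_t\big[\ell(u,y_t-m_t)-\ell(u,y_t-\beta^\top x_t)\big],$$
$$\mathrm{SkipErr}_t=\sum_iw_t(i)\Big(|a_t(i)-o_t(i)|\,\mathbb 1[|y_t(i)|>M_t]\,|\delta_t|-\frac{a_t(i)\delta_t^2}{2\Lambda}\Big).$$

**Lemma 5 (Decomposition).** The regret against $(u,\beta)$ is at most
$$\mathrm{Pred}+\Lambda\,\mathbb E\sum_t\mathrm{Stab}_t+\mathbb E\sum_t\mathrm{SkipErr}_t.$$

### 5.2 Analyzing the Prediction Term

The predictions are linear in the weighted outcomes. They therefore solve the regression problem for every $u$ at once.

**Lemma 6.** $\mathrm{Pred}\le\gamma^{-2}\sum_t(h_t+1/T)\,\mathbb E\|y_t\|^2$. Moreover, $0\le h_t\le1$ and $\sum_th_t\le5d\log T$.

### 5.3 Analyzing Stability Terms

Let $M=M_{T+1}$, and read $0/0$ as $0$.

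**Lemma 7 (Upper Bound of $\mathrm{Stab}_t$).** In a clipped round and a plain round, respectively,
$$\mathrm{Stab}_t\le z_t\min\Big\{1,\frac{16\gamma^{-2}M_t^2}{A_t}\Big\},\tag{2}$$
$$\mathrm{Stab}_t\le\omega_tY_t^2\Big(\frac{16z_t}{A_t}+4\min\Big\{1,\frac{\omega_tY_t^2}{A_t}\Big\}\Big)\mathbb 1[|Y_t|\le M_t].\tag{3}$$
Moreover, $\sum_t\mathrm{Stab}_t\le\min\{2N_T,\ 2W_T+40\gamma^{-2}M^2\}$.

**Adversarial Cases.** Here it suffices to bound $W_T$.

**Theorem 8.** For fixed outcomes, $\sum_t\mathrm{Stab}_t=O(\gamma^{-2}y_{\max}^2\log(T/\gamma))$. If $d=0$ and Assumption 1 holds with $\alpha<\infty$, then also $\mathbb E\sum_t\mathrm{Stab}_t=O(\alpha\gamma^{-2+2/\alpha}\sigma^2T^{2/\alpha})$.

**Stochastic Cases.** Here $A_t$ grows at least linearly, and we bound $N_T$.

**Theorem 9.** In stochastic environments with $\alpha\le4$, $\mathbb E\sum_t\mathrm{Stab}_t\lesssim\sigma^2\Phi_T$.

### 5.4 Analyzing Skipping Errors

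**Theorem 10 (Adversarial Cases).** For fixed outcomes, $\mathbb E\sum_t\mathrm{SkipErr}_t\le16\Lambda\gamma^{-2}y_{\max}^2$. If $d=0$ and Assumption 1 holds with $\alpha<\infty$, this expectation is also at most $O(\Lambda^2\gamma^{-2+2/\alpha}\sigma^2T^{2/\alpha})$.

**Theorem 11 (Stochastic Cases).** In stochastic environments with $\alpha\le4$, $\mathbb E\sum_t\mathrm{SkipErr}_t\lesssim\sigma^2\Phi_T$.

### 5.5 Unknown or Missing Overlap

If the overlap level is unknown, one can use any sequence $\gamma_T\to0$. For each fixed true level, Theorem 3 then bounds $\mathcal R_T^\infty$ for all large $T$. The extra factor is polynomial in $1/\gamma_T$, so it can diverge as slowly as desired. Some divergent factor is necessary for a design that adapts to both the tail and the overlap.

**Theorem 12 (Unknown Overlap).** Let $d=0$ and $2<\alpha<\infty$. Suppose that, for each fixed $\epsilon\in(0,1)$, a family of designs has $\mathcal R^\infty_T\le o(T^{2/\alpha})$ uniformly over sequences with $|y_t(1)|=\epsilon$ and $|y_t(0)|=1$. Then $\mathcal R^\infty_T/T^{2/\alpha}\to\infty$ on some adversarial instances with $\sigma=2$ whose optimal probability lies in $[1/4,3/4]$.

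With no overlap at all, the exponent changes.

**Theorem 13 (No Overlap).** Let $d=0$ and $2<\alpha<\infty$. In adversarial environments, `Skip-FTRL` with $\gamma=\frac14T^{-(\alpha-2)/(3\alpha-2)}$ has
$$\mathcal R_T^\infty=O\big(\alpha\sigma^2T^{2\alpha/(3\alpha-2)}\log^2T\big).$$
Every design has $\mathcal R_T^\infty=\Omega(\sigma^2T^{2\alpha/(3\alpha-2)})$ on some adversarial instance.

## 6 Conclusion

We determined the minimax Neyman regret for every moment order, in adversarial and stochastic environments, up to logarithmic factors. Under overlap, one design attains these rates without knowing the tail. Logarithmic gaps remain with covariates and in the stochastic case below four moments. We did not optimize the dependence on $\sigma^2/v$, and the design in Theorem 13 needs to know $\alpha$. Our results concern variance and do not provide confidence intervals.

# Supplementary Materials

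The following facts come directly from the definitions:
$$w_t(i)\le\gamma^{-1},\qquad\gamma\le\omega_t\le\gamma^{-2},\qquad\max_{k\le t}|Y_k|\le M_{t+1}\le2\max_{k\le t}|Y_k|.$$
For either arm, write $r=y_t(i)-m_t(i)$ and $D=y_t(i)-\theta_t(i)$. Then
$$a_t(i)-o_t(i)=r^2-(D-r)^2=2Dr-D^2.\tag{4}$$
Let $X$ have rows $x_1,\dots,x_{t-1}$. Since $\|V_t^{-1/2}x_t\|\le1$ and $\|V_t^{-1/2}X^\top\|\le1$, we have $|m_t(i)|\le\sqrt T M/\gamma$. Hence
$$A_T\le4\gamma^{-4}T^2M^2.\tag{5}$$
We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before round $t$. Under this conditioning, $u_t$, $m_t$, $o_t$ and $M_t$ are fixed, and $Z_t$ is independent of $y_t$.

## A Regret Decomposition: Proof of Lemma 5

**The surrogate.** The function $Q_{t-1}$ is quadratic with second derivative $A_{t-1}/\Lambda$. For $|u'|\le U$, optimality of $u_t$ gives $(Q_{t-1}'(u_t)+H_t'(u_t))(u'-u_t)\ge0$. Expanding $Q_t$ around $u_t$,
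$$Q_t(u')\ge Q_{t-1}(u_t)+g_t(u'-u_t)+\frac{A_t}{2\Lambda}(u'-u_t)^2\ge\min_{[-U,U]}Q_{t-1}-\Lambda\,\mathrm{Stab}_t.$$
The last step uses $|u'-u_t|\le\Lambda$ for the bound $|g_t|$, and completes the square for the bound $g_t^2/A_t$. By induction,
$$-Q_T(u)\le\Lambda\sum_t\mathrm{Stab}_t.\tag{6}$$

**The true loss.** For all real $x$, we have $e^{-x}-1+x\ge x^2/(2+|x|)$. For $x\le0$ this follows from the Taylor series. For $x\ge0$ it is equivalent to $\tanh(x/2)\le x/2$. Since $2+|\delta_t|\le\Lambda$,
$$\ell(u_t,y_t-m_t)-\ell(u,y_t-m_t)=\sum_iw_t(i)a_t(i)(1-e^{-s_i\delta_t})\le\sum_iw_t(i)a_t(i)\Big(s_i\delta_t-\frac{\delta_t^2}\Lambda\Big).$$
On the other hand, the average of $Q_{t-1}(u)-Q_t(u)$ over $Z_t$ is
$$\sum_iw_t(i)\Big(s_i\delta_t\big[o_t(i)+(a_t(i)-o_t(i))\mathbb 1[|y_t(i)|\le M_t]\big]-\frac{a_t(i)\delta_t^2}{2\Lambda}\Big).$$
The first display exceeds the second by at most $\mathrm{SkipErr}_t$. Sum over $t$, take expectations, apply (6), and add $\mathrm{Pred}$. ∎

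## B Prediction Term: Proof of Lemma 6

Let $c=(e^{u/2},e^{-u/2})$, so that $\ell(u,r)=\langle c,r\rangle^2$ and $\|c\|^2\le1/\gamma$. Put
$$\xi_t=\sum_ic(i)I_t(i)y_t(i),\qquad b_t=\sum_{k\le t}x_k\xi_k,\qquad\hat\xi_t=\langle c,m_t\rangle=x_t^\top V_t^{-1}b_{t-1}.$$
We repeat the Vovk–Azoury–Warmuth argument. The Sherman–Morrison formula gives $b_{t-1}^\top V_{t-1}^{-1}b_{t-1}\ge b_{t-1}^\top V_t^{-1}b_{t-1}+\hat\xi_t^2$. So $\Psi_t=b_t^\top V_t^{-1}b_t$ satisfies
$$\Psi_t-\Psi_{t-1}\le\xi_t^2-(\xi_t-\hat\xi_t)^2+h_t\xi_t^2.$$
Also, $\min_b\{\|b\|^2/T+\sum_t(\xi_t-x_t^\top b)^2\}=\sum_t\xi_t^2-\Psi_T$. Taking $b=\beta c$,
$$\sum_t\big[(\xi_t-\hat\xi_t)^2-(\xi_t-x_t^\top\beta c)^2\big]\le\frac{\|\beta\|_F^2}{\gamma T}+\sum_th_t\xi_t^2.$$
Each bracket is affine in $\xi_t$, whose average over $Z_t$ is $\langle c,y_t\rangle$. The left side therefore has expectation $\mathrm{Pred}$.

Since $I_t(0)I_t(1)=0$, we have $\mathbb E\xi_t^2\le\gamma^{-2}\mathbb E\|y_t\|^2$. Least squares is a projection, so Assumption 2 gives
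$$\|\beta\|_F^2\le\sum_t\|\beta^\top x_t\|^2\le\sum_t\mathbb E\|y_t\|^2.$$
Finally, $1-h_t=\det V_{t-1}/\det V_t\in(0,1]$. Thus $\sum_th_t\le\log(\det V_T/\det V_0)\le d\log(1+T^4)$. ∎

## C Stability Terms: Omitted Proofs in Section 5.3

### C.1 Proof of Lemma 7

Skipped rounds have $\mathrm{Stab}_t=0$, so assume $|Y_t|\le M_t$. Apply (4) to the arm $Z_t$.

In a clipped round, $\theta_t(Z_t)$ lies between $Y_t$ and $m_t(Z_t)$. Hence $Dr_t\ge0$ and $|D|\le\min\{|r_t|,2M_t\}$. It follows that
$$0\le2Dr_t-D^2\le\min\{r_t^2,4M_t|r_t|\}.$$
So $|g_t|\le z_t$ and $g_t^2\le16\gamma^{-2}M_t^2z_t$, which proves (2).

In a plain round, $D=Y_t$ and $|g_t|\le2\omega_t|Y_tr_t|+\omega_tY_t^2$. The function $\varphi(x)=\min\{x,x^2/A_t\}$ is nondecreasing with $\varphi(2x)\le4\varphi(x)$. Hence $\varphi(x+x')\le4\varphi(x)+4\varphi(x')$, which proves (3).

As $z_t\le A_t$, both bounds give $\mathrm{Stab}_t\le20\gamma^{-2}M_t^2$. The rule in Step 2 then keeps $W_t\le N_t$ for all $t$. If $t$ is the last plain round, the same rule gives
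$$N_T=N_{t-1}+\mathrm{Stab}_t\le W_T+40\gamma^{-2}M^2.$$
If there is no plain round, then $N_T=0$. The last claim follows from $\sum_t\mathrm{Stab}_t=W_T+N_T$. ∎

### C.2 Proof of Theorem 8

We may assume $M>0$. Let $B=16\gamma^{-2}M^2$. By (2) and (5),
$$W_T\le\int_0^{A_T}\min\{1,B/a\}\,da\le B\big(1+2\log(T/\gamma)\big).$$
Lemma 7 and $M\le2y_{\max}$ give the first claim.

If $d=0$, then $m_t=o_t=0$, so $\mathrm{Stab}_t\le z_t^2/A_t$. Let $q=\alpha/2$ and $S=(\sum_tz_t^q)^{1/q}$. For each $j\ge0$, at most $e^{q(j+1)}$ rounds have $z_t\in(Se^{-j-1},Se^{-j}]$. The $k$-th of them has $z_t^2/A_t\le Se^{1-j}/k$. Therefore
$$\sum_t\frac{z_t^2}{A_t}\le S\sum_{j\ge0}e^{1-j}\big(1+q(j+1)\big)=O(qS).$$
Next, $\mathbb E_tz_t^q=\sum_iw_t(i)^q\pi_t(i)^{1-q}|y_t(i)|^\alpha\le\gamma^{1-2q}\sum_i|y_t(i)|^\alpha$. By Jensen's inequality,
$$\mathbb ES\le2\gamma^{-2+2/\alpha}\sigma^2T^{2/\alpha}.\tag{7}$$
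This proves the second claim. ∎

### C.3 Proof of Theorem 9

By Lemma 7, it suffices to bound the right side of (3), summed over all rounds. Call round $t$ *good* if $A_{t-1}>\gamma v(t-1)/16$. This event is determined before round $t$. A good round has $t\ge2$ and $A_{t-1}\ge\gamma vt/32$.

**Bad rounds.** Let $L^2=\sigma^2(4\sigma^2/v)^{2/(\alpha-2)}$, and let a bar denote projection onto $[-L,L]$. For $y=y_t(i)$,
$$\mathbb E(y-\bar y)^2\le\sigma^\alpha L^{2-\alpha}=v/4,$$
so $\mathrm{Var}(\bar y)\ge v/4$. For every real $m$, we have $\min\{|y-m|,2L\}\ge|\bar y-\bar m|$. Hence $X_t=\min\{r_t^2/(4L^2),1\}$ satisfies $\mathbb E_tX_t\ge\mu:=v/(16L^2)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathbb E_te^{-X_t}\le e^{-\mu/2}$. Markov's inequality gives
$$\mathbb P\Big(\sum_{k\le n}X_k\le n\mu/4\Big)\le e^{-n\mu/4}.$$
Because $A_n\ge4\gamma L^2\sum_{k\le n}X_k$, round $n+1$ is bad with probability at most $e^{-n\mu/4}$. The expected number of bad rounds is thus at most
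$$\min\{T,5/\mu\}\le T^{1-\kappa}(5/\mu)^\kappa\le20(4\sigma^2/v)^2\,T^{1-\kappa}.$$
Each bad round contributes at most $20\gamma^{-2}\sigma^2$ in conditional expectation.

**Good rounds.** Write $m=m_t(Z_t)$. We have $z_t\le2\gamma^{-2}(Y_t^2+m^2)$ and $z_t/A_t\le\min\{1,z_t/A_{t-1}\}$. So the right side of (3) is
$$\lesssim\frac{Y_t^4\,\mathbb 1[|Y_t|\le M_t]}{A_{t-1}}+Y_t^2\min\Big\{1,\frac{m^2}{A_{t-1}}\Big\}.$$

The first term has conditional mean at most $32\sigma^\alpha M_t^{4-\alpha}/(\gamma vt)$. Since $\mathbb EM_t^\alpha\le2^\alpha t\sigma^\alpha$ and $0\le4-\alpha\le\alpha$, Jensen's inequality gives $\mathbb EM_t^{4-\alpha}\le4\sigma^{4-\alpha}t^{4/\alpha-1}$. These terms total
$$\lesssim\sigma^2\sum_tt^{-\kappa}\le\sigma^2T^{1-\kappa}\Big(\sum_t\frac1t\Big)^\kappa\lesssim\sigma^2\Phi_T.$$

For the second term, condition also on $Z_t$ to replace $Y_t^2$ by $\sigma^2$. Then use $m^2\le2z_t/\gamma+2Y_t^2$ and $\min\{1,x\}\le\log_2(1+x)$. These terms total
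$$\lesssim\sigma^2\,\mathbb E\sum_{t\text{ good}}\Big(\log_2\frac{A_t}{A_{t-1}}+\frac1t\Big)\le\sigma^2\Big(\mathbb E\log_2\Big(1+\frac{16A_T}{\gamma v}\Big)+\log T\Big).$$
By (5), the bound $\mathbb EM^2\le4T\sigma^2$ and Jensen's inequality, this is $\lesssim\sigma^2\log T$. ∎

## D Skipping Errors: Omitted Proofs in Section 5.4

Fix a round and an arm, and drop their indices. If $|y|>M_t$, then $|D|\le2|y|$, and (4) gives
$$|a-o|\le4|y||r|+4y^2\le8y^2+4|m||y|.\tag{8}$$

### D.1 Proof of Theorem 10

Completing the square gives $4|y||r||\delta_t|-r^2\delta_t^2/(2\Lambda)\le8\Lambda y^2$. Also $|\delta_t|\le\Lambda$. By (8),
$$\mathbb E\sum_t\mathrm{SkipErr}_t\le12\Lambda\,\mathbb E\sum_{t,i}w_t(i)y_t(i)^2\mathbb 1[|y_t(i)|>M_t]=12\Lambda\,\mathbb E\sum_{t\text{ skipped}}\omega_tY_t^2.$$
Successive skipped outcomes more than double in magnitude, so their squares sum to at most $\frac43y_{\max}^2$. This proves the first claim.

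If $d=0$, then $\omega_tY_t^2=z_t\le S$, with $S$ as in Appendix C.2. Number the skipped rounds backward by $j=0,1,\dots$. The last skipped outcome has square at most $S/\gamma$. Hence the $j$-th has $z_t\le S\min\{1,\gamma^{-3}4^{-j}\}$. These bounds sum to $O(\Lambda S)$, and (7) completes the proof. ∎

### D.2 Proof of Theorem 11

Let $P_{t,i}=\mathbb P_t(|y_t(i)|>\max\{M_t,\sigma/T\})$ and $\eta=P_{t,i}^{1-2/\alpha}+1/T$. Hölder's inequality gives
$$\mathbb E_t\big[y^2\mathbb 1[|y|>M_t]\big]\le\sigma^2\eta,\qquad\mathbb E_t\big[|y|\mathbb 1[|y|>M_t]\big]\le\sigma\eta.$$
Put $\rho^2=\mathbb E_t(y-m)^2$. Then $\rho^2\ge v$ and $|m|\le\rho+\sigma$. By (8), the contribution of arm $i$ to $\mathbb E_t\mathrm{SkipErr}_t$ is at most
$$w_t(i)\Big((12\sigma^2+4\sigma\rho)\eta|\delta_t|-\frac{\rho^2\delta_t^2}{2\Lambda}\Big)\le\frac\Lambda{2\gamma}\Big(\frac{12\sigma^2}\rho+4\sigma\Big)^2\eta^2\lesssim\sigma^2\big(P_{t,i}^\kappa+T^{-2}\big).$$

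Let $J$ count the rounds with $|Y_t|>\max\{M_t,\sigma/T\}$. By doubling, $J\le1+\log_2(1+T\max_t|Y_t|/\sigma)$. Since $\mathbb E\max_t|Y_t|\le T\sigma$, we get $\mathbb EJ=O(\log T)$.

Each arm is assigned with probability at least $\gamma$, so $\mathbb E\sum_{t,i}P_{t,i}\le\mathbb EJ/\gamma$. By concavity,
$$\mathbb E\sum_{t,i}P_{t,i}^\kappa\le(2T)^{1-\kappa}(\mathbb EJ/\gamma)^\kappa\lesssim\Phi_T.\qquad∎$$

## E Main Theorem: Proof of Theorem 3

All the bounds above are uniform in $u$. Lemmas 5 and 6, with the first parts of Theorems 8 and 10, give (1).

For (a), use $y_{\max}^2\le\sigma^2T^{2/\alpha}$. Hölder's inequality and $h_t\le1$ also give
$$\sum_th_ty_t(i)^2\le\Big(\sum_th_t\Big)^{1-2/\alpha}\sigma^2T^{2/\alpha}.$$

For (b), $\mathrm{Pred}=0$. Assumption 1 remains true when $\alpha$ is lowered. Apply the second parts of Theorems 8 and 10 with $\alpha'=\min\{\alpha,\log T\}$, and note that $T^{2/\alpha'}\le e^2T^{2/\alpha}$.

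For (c), combine Lemmas 5 and 6 with Theorems 9 and 11. ∎

## F Lower Bounds: Proof of Theorem 4

By scaling, take $\sigma=3$. All variables $\varepsilon$ below are independent uniform signs. We use two facts.

First, suppose the two outcomes of a unit have fresh independent signs, with second moments $a$ in arm $1$ and $b$ in arm $0$. Then for all $u$ and $m$,
$$\mathbb E\,\ell(u,y-m)\ge ae^{-u}+be^u,\tag{9}$$
with equality at $m=0$. If $a,b>0$ and $u^*=\frac12\log(a/b)$, the right side equals $2\sqrt{ab}\cosh(u-u^*)$. The excess over its minimum is therefore at least
$$\sqrt{ab}\,(u-u^*)^2.\tag{10}$$

Second, if $\nu$ is uniform on $[0,1]$, its expected posterior variance after $k$ draws from $\mathrm{Ber}(\nu)$ is $1/(6(k+2))$.

Set $n=\lfloor\min\{e^{\alpha/2},T/(2\bar d)\}\rfloor$ and $L=(T/(\bar dn))^{1/\alpha}$. Then
$$\bar dL^2\sum_{k=0}^{n-1}\frac1{k+2}=\Omega\big(\min\{\alpha,\log(T/\bar d)\}\,\bar d^{1-2/\alpha}T^{2/\alpha}\big).\tag{11}$$

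**Part (a), $d=0$.** Draw $\nu$ uniformly, and then draw $B_t\sim\mathrm{Ber}(\nu)$ independently. Set
$$y_t(i)=L_t\,\varepsilon_{t,i}\sqrt{1+\mathbb 1[B_t=i]},$$
where $L_t=L$ for $t\le n$ and $L_t=1$ afterward. Every realization satisfies Assumption 1 and has $|y_t(i)|\ge1$.

Compare with $u_\nu=\frac12\log\frac{1+\nu}{2-\nu}\in[-U,U]$. By (10), round $t$ has expected excess at least $L_t^2\,\mathbb E(u_t-u_\nu)^2$. Since $du_\nu/d\nu\ge2/3$, the posterior variance of $u_\nu$ is at least $4/9$ times that of $\nu$. Even given $B_1,\dots,B_{t-1}$, we thus have $\mathbb E(u_t-u_\nu)^2=\Omega(1/(t+1))$. The average regret is at least of order (11), so some realization attains this order.

**Part (a), $d\ge1$.** Form $d$ blocks of $n$ units. In block $j$, let $x_t$ be the $j$-th basis vector and set
$$y_t(0)=y_t(1)=L(2B_t-1+\varepsilon_t),$$
where $B_t\sim\mathrm{Ber}(\nu_j)$ and the $\nu_j$ are independent and uniform. The remaining units, at least $T/2$ of them, have $x_t=0$ and $y_t(0)=y_t(1)=\varepsilon_t$. Both assumptions hold, and these units bound the residuals below.

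When both outcomes equal $y$, the loss is
$$\frac{(y-\tilde m_t)^2}{p_t(1-p_t)}\ge4(y-\tilde m_t)^2,\qquad\tilde m_t=(1-p_t)m_t(1)+p_tm_t(0).$$
Compare with $u=0$ and coefficients $L(2\nu_j-1)$ in both arms. The $(k+1)$-st unit of a block has expected excess at least $16L^2/(6(k+2))$. The remaining units have nonnegative expected excess. The total is again at least of order (11).

**Part (b).** Use the two constructions with $\alpha=\infty$, so that $L=1$. Given the $\nu$'s, the outcomes are independent across units, bounded by $2$, and have variance at least $1$. Averaging over the $\nu$'s alone yields a stochastic instance with regret $\Omega(\bar d\log(T/\bar d))$. This suffices for $\alpha\ge4$.

For $\alpha<4$, take any covariates that satisfy Assumption 2, and let $q=1/(2T)$. In instance $0$, set $y_t(i)=\varepsilon_{t,i}$. In instance $1$, multiply $y_t(1)$ by $(1+B_tq^{-2/\alpha})^{1/2}$ with independent $B_t\sim\mathrm{Ber}(q)$. Both instances satisfy Assumption 1. Their optimal log-odds are $0$ and
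$$u^*=\tfrac12\log(1+q^{1-2/\alpha})\ge\tfrac14q^{1-2/\alpha}.$$
With probability at least $1/2$ all the $B_t$ vanish, and given this event the history has the law of instance $0$. By (10), the two regrets sum to at least
$$\frac12\sum_t\mathbb E_{\text{instance }0}\big[u_t^2+(u_t-u^*)^2\big]\ge\frac{T(u^*)^2}4=\Omega(T^{4/\alpha-1}).$$
Taking the worst of these instances proves (b). ∎

## G Overlap: Omitted Proofs in Section 5.5

All outcomes in the lower-bound constructions below have independent uniform signs.

### G.1 Proof of Theorem 12

Fix $\epsilon$ and let $n=\lfloor T^{2/\alpha}\rfloor$. On sequences with $|y_t(1)|=\epsilon$ and $|y_t(0)|=1$, the hypothesis and (10) give
$$\epsilon\sum_t\mathbb E(u_t-\log\epsilon)^2=o(n).$$
So for large $T$, some $t\le n$ has $\mathbb P(u_t\le\log\epsilon+1)\ge1/2$.

Change $|y_t(1)|$ to $T^{1/\alpha}$, and set $|y_k(1)|=1$ for $k>t$. The law of $u_t$ is unchanged. The new sequences satisfy Assumption 1 with $\sigma=2$, and their optimal probability tends to $1/2$.

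By (9), the design has expected loss at least $T^{2/\alpha}/(2e\epsilon)+2(T-n)$. The choice $u=0$ has expected loss at most $2T+T^{2/\alpha}$. Some realization therefore has
$$\mathcal R_T^\infty\ge T^{2/\alpha}\Big(\frac1{2e\epsilon}-3\Big).$$
Since $\epsilon$ was arbitrary, the claim follows. ∎

### G.2 Proof of Theorem 13

**Upper bound.** Projecting any $u\in\mathbb R$ onto $[-U,U]$ increases its total loss by at most $e^{-U}T\sigma^2\le2\gamma T\sigma^2$. Lemma 5 and the second parts of Theorems 8 and 10 give
$$\mathcal R_T^\infty=O\big(\gamma T\sigma^2+\alpha\Lambda^2\gamma^{-2+2/\alpha}\sigma^2T^{2/\alpha}\big).$$
Substitute the stated value of $\gamma$.

**Lower bound.** Take $\sigma=1$, and suppose that $\mathcal R_T^\infty\le K$ on every instance, where $K\ge1$. Let $n=\lfloor T/(8K)\rfloor$. If $n<2$, then $K>T/16$ and we are done.

First take $|y_t(0)|=1$ and $y_t(1)=0$. The benchmark loss is $0$, so (9) gives $\sum_t\mathbb Ep_t\le K$. Among at least $T/(2n)$ disjoint blocks of $n$ rounds, some block has $\sum\mathbb Ep_t\le1/4$. By Markov's inequality and a union bound, with probability at least $1/2$ no unit in that block is treated and its probabilities sum to at most $1$. On this event, Cauchy–Schwarz gives
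$$\sum_{t\in\text{block}}e^{-u_t}=\sum_{t\in\text{block}}\Big(\frac1{p_t}-1\Big)\ge n^2-n\ge\frac{n^2}2.$$

Now set $|y_t(1)|=L=(T/n)^{1/\alpha}$ in that block. The two runs can be coupled to agree until a unit in the block is treated, so the event keeps its probability. By (9), the design has expected loss at least $L^2n^2/4$. The fixed choice $e^u=8/n$ has expected loss $L^2n^2/8+8T/n$. Since $n\ge T/(16K)$,
$$129K\ge\frac{L^2n^2}8=\Omega\big(T^{2/\alpha}(T/K)^{2-2/\alpha}\big).$$
Hence $K^{3-2/\alpha}=\Omega(T^2)$, which gives $K=\Omega(T^{2\alpha/(3\alpha-2)})$.

It remains to treat a design whose worst-case regret is below $1$. The argument with $K=1$ then shows that $T$ is bounded by a universal constant, and Theorem 4(a) gives the claim. ∎
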